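# Meta-Learning Without a Correct Model: Near-Optimal Regret for Matroid Semi-Bandits with Item Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees that item features speed up a large structured bandit usually require a correct model of how features relate to rewards. We determine what features can achieve with no such model, in stochastic semi-bandits whose actions are the bases of a rank-$K$ matroid on $N$ items. The agent is given a finite class of rankings of the items, of log-size at most $d\ge1$. We design an algorithm whose regret over $T$ rounds is $\tilde O(\sqrt{KT(\bar M+Nd/K)})$ for every vector of mean rewards in $[0,1]^N$. Here $\bar M$ is the mean position of the optimal items under the best ranking in the class, and it need not be known. The algorithm always retains the feature-agnostic rate $\tilde O(\sqrt{NKT})$, and improves on it when $\bar M\ll N$ and $d\ll K$. The rate is minimax optimal up to logarithms, already for top-$K$ selection with linear scores. Meta Thompson sampling can miss it by a polynomial factor under a correctly specified non-Gaussian hierarchical model, and no algorithm attains it on general action sets. The results are statistical: the algorithm need not be computationally efficient for large classes.

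## 1 Introduction

In ranking, advertising and assortment planning, an agent repeatedly selects $K$ items from a catalog of $N$. Learning every item separately is slow. Assuming that features determine the rewards is fast, but gives linear regret when the assumption fails. Wan, Ge and Song (2022) sought a method that is both scalable and robust. They treated the items of a single bandit as meta-learning tasks, and proposed Meta Thompson Sampling for Structured bandits (MTSS), which learns a feature-based prior for each item.

Their explicit regret bound assumes a correctly specified Gaussian linear mixed model. Robustness to a wrong model is supported by experiments. This leaves a basic question: *how much can features reduce regret if the model class is arbitrary and none of its members is correct?*

We answer this question, up to logarithmic factors, for matroid semi-bandits. The $K$ optimal items act as $K$ hidden positive examples for a ranking problem. The regret is that of a feature-agnostic agent facing a catalog of size roughly

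$$
K+N\Big(\underbrace{1-\mathrm{AUC}^*}_{\text{approximation error}}+\underbrace{d/K}_{\text{estimation error}}\Big),
$$

where $\mathrm{AUC}^*$ is the best area under the ROC curve that the class achieves in separating optimal items from the rest.

**Contribution.** First, we propose an algorithm, MetaScout, and prove an oracle inequality for every matroid, every class of rankings and every bounded mean vector (Theorem 1). It adapts to the unknown quality of the class and gives sublinear regret against the true optimum however poor the class is. It also yields a mutual-information bound for arbitrary hierarchical models with bounded means. By a reduction, the guarantee extends to cascading bandits and equal-revenue multinomial logit (MNL) bandits whose item parameters are at most $2/K$.

Second, we prove a matching minimax lower bound for top-$K$ selection with linear scores (Theorem 2). Thus, in the worst case, the possible reduction of the catalog is about $K/d$.

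Third, we show that both the algorithm and the action set matter. There is a correctly specified hierarchical model on which MTSS has nearly the feature-agnostic regret, while MetaScout does polynomially better (Theorem 3). There is also a non-matroid action set on which no algorithm improves on the feature-agnostic rate, although an accurate ranking is always in the class (Theorem 4).

## 2 Setup and Existing Approaches

Let $\mathcal A$ be a family of $K$-subsets of $[N]=\{1,\dots,N\}$. In round $t\le T$ the agent plays $A_t\in\mathcal A$, observes $Y_{i,t}$ for $i\in A_t$, and collects their sum. Write $\theta_i=\mathbb E Y_{i,t}$ and $\theta(A)=\sum_{i\in A}\theta_i$. With $A^*$ an optimal action, the regret is

$$
R(T,\theta)=\sum_{t=1}^T\big[\theta(A^*)-\theta(A_t)\big].
$$

When $\theta$ is random, $BR(T)$ denotes the expected regret averaged over $\theta$. Item $i$ has known features $x_i$. Throughout, $C,c>0$ are universal constants, $L=\lceil 8\log(2NT)\rceil$, and $\tilde O$ hides powers of $L$.

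**Existing approaches.** We use the terminology of Wan et al. (2022).

- *Feature-agnostic* methods have regret $\tilde O(\sqrt{NKT})$, which cannot be improved in the worst case (Kveton et al., 2015).
- *Feature-determined* methods assume $\theta_i=g(x_i;\gamma)$ (Wen et al., 2015). Under misspecification their bounds acquire a term linear in $T$ (Lattimore et al., 2020).
- *Feature-guided* methods assume that $\gamma\sim Q$ and that the $\theta_i\sim g(\cdot\mid x_i,\gamma)$ are conditionally independent. In each round MTSS draws $(\tilde\gamma,\tilde\theta)$ from the posterior and plays an optimal action for $\tilde\theta$.

For the Gaussian linear mixed model with $p$ features, Wan et al. bound the Bayes regret of MTSS by $\tilde O(K\sqrt{pT}+\sqrt{NKT})$. The second term shrinks with the residual variance, but at fixed variance it has the feature-agnostic order.

**Table 1.** What each approach assumes about the item means.

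| Feature-agnostic | Feature-determined | Feature-guided | This paper |
|---|---|---|---|
| arbitrary, features unused | $\theta_i=g(x_i;\gamma)$ | $\theta_i\sim g(\cdot\mid x_i,\gamma)$ | arbitrary, features used |

## 3 General Framework

In this section $\mathcal A$ is the set of bases of a matroid. The model decides only which items to examine, and the rewards decide which to keep.

### 3.1 Generalization models as rankings

Each $\gamma$ in a class $\Gamma$ ranks the items, for example by sorting a score computed from $x_i$, with ties broken by index. Let $\pi_\gamma(i)$ be the position of item $i$, and let $h_\gamma^M$ be the set of the first $M$ items. For an action $A$ and a distribution $\rho$ on $\Gamma$, put

$$
\Phi(A,\gamma)=\sum_{i\in A}\pi_\gamma(i),\qquad \Phi(A,\rho)=\mathbb E_{\gamma\sim\rho}\Phi(A,\gamma),\qquad \bar M=\min_\gamma\frac{\Phi(A^*,\gamma)}K .
$$

Let $\mathrm{AUC}^*$ be the largest fraction of pairs $(i\in A^*,j\notin A^*)$ that a single $\gamma$ orders correctly. Counting inversions gives

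$$
\bar M=\tfrac{K+1}{2}+(N-K)(1-\mathrm{AUC}^*).
$$

### 3.2 Prices and trials

The agent keeps a vector $w\in[0,1]^N$ of lower confidence bounds on $\theta$. Its *certified value* is $V(w)=\max_{A\in\mathcal A}w(A)$. Let $F_\lambda=\{i:w_i>\lambda\}$. Given a set $P$ of items already chosen for testing, the *price* of item $i$ is

$$
c_i(w,P)=\int_0^1\mathbb 1\{i\in\operatorname{span}(F_\lambda\cup P)\}\,d\lambda .
$$

This is the certified value given up to make room for $i$, and it equals $1$ if $P$ spans $i$. In top-$K$ selection with $P=\emptyset$, an item outside the best slate is priced at the $K$th largest entry of $w$.

A *trial* of a list $(i_1,\dots,i_q)$ at precision $\epsilon$ lasts exactly $L/\epsilon^2$ rounds, even if the list is empty.

1. Entry $k$ gets the price $c_k=c_{i_k}(w,\{i_1,\dots,i_{k-1}\})$. It starts *active* if $i_k$ is not spanned by the earlier entries.
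2. Each round, play the active items, completed to a base of largest $w$-weight.
3. After the $n$th round, deactivate each active entry whose average reward in this trial is below $c_k-\sqrt{L/n}$.
4. At the end, an active entry receives a *certificate* equal to its average reward minus $\epsilon$. Every other entry receives $0$.

To *record* a certificate $u$ for item $i$ is to set $w_i\leftarrow\max\{w_i,\min(u,1)\}$.

### 3.3 Scouting and the exploration schedule

A search first measures uniformly random items, called *scouts*, and stores the results. It then reveals the scouts one at a time to an exponential-weights learner over $\Gamma$, which proposes *candidates*. Because the scouts are already measured, the learner gets feedback after every proposal, although testing a proposal takes many rounds.

**Algorithm 1: Search$(\epsilon,M,b,m)$**

1. Set $n=\lceil bm\epsilon\rceil$. Split $[n]$ into $m\epsilon^2$ consecutive groups, possibly empty, whose sizes differ by at most one.
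2. Draw scouts $j_1,\dots,j_n$ independently and uniformly from $[N]$. Run one trial per group at precision $\epsilon$. Store the certificates $u_1,\dots,u_n$ without recording them.
3. Set $Q_1=Q$. For each group in order, set $P=\emptyset$ and do the following.
   - For each $s$ in the group, in order:
     - draw $\tilde\gamma_s\sim Q_s$, and draw a candidate $i_s$ uniformly from $h^M_{\tilde\gamma_s}$;
     - set $z_s=\mathbb 1\{u_s>c_{j_s}(w,P)+3\epsilon\}$;
     - set $Q_{s+1}(d\gamma)\propto 2^{z_s\mathbb 1\{j_s\in h_\gamma^M\}}Q_s(d\gamma)$, and add $i_s$ to $P$.
   - Run a trial of the group's candidates at precision $\epsilon$, and record their certificates.

The parameter $b$ controls the regret spent on exploration per round. Its best value depends on the unknown quality of the class. MetaScout sets it by reinvesting the latest gain in certified value.

**Algorithm 2: MetaScout**

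*Input:* a distribution $Q$ on $\Gamma$, a number $d\ge1$, and the horizon $T$.

Set $w=0$. For phases $\ell=1,2,\dots$, set $m=4^\ell$ and $b=b_0=\sqrt{Nd/m}$, and perform $22L$ *sweeps*. Stop after round $T$. A sweep has three steps.

1. Play a maximizer of $w(A)$ for $20L^3m$ rounds.
2. Run Search$(\epsilon,M,b,m)$ for each $\epsilon\in\{2^{-1},\dots,2^{-\ell}\}$ and each $M$ that equals $N$ or is one of $1,2,4,\dots$ below $N$.
3. Let $\Pi$ be the increase in $V(w)$ during the sweep. Set $b\leftarrow b_0+\Pi$.

## 4 Examples

### 4.1 Combinatorial semi-bandits

Matroids cover top-$K$ selection, quotas across groups, spanning trees, and sets of users that can be matched to advertising slots.

Only the distinct rankings in a class matter. If the pairwise comparisons induced by a score class have VC dimension $p$, Sauer's lemma gives $\log|\Gamma|=O(p\log N)$. This applies to linear scores in $\mathbb R^p$.

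### 4.2 Cascading bandits

A user scans the $K$ displayed items and clicks the first attractive one. Item $i$ is attractive with probability $v_i$, independently of the others. The expected reward is $1-\prod_{i\in A}(1-v_i)$.

Repeat each action until $K$ users have left without clicking, and call this an *epoch*. Let $Y_i$ indicate a click in the first $K$ examinations of item $i$. By drawing each item's attraction outcomes in advance, we see that epochs form a top-$K$ semi-bandit with $\theta_i=1-(1-v_i)^K$.

### 4.3 MNL bandits

A customer buys $i\in A$ with probability $v_i/(1+v(A))$. We take all revenues equal to one. An epoch repeats an assortment until $K$ customers have bought nothing, and $Y_i$ indicates that $i$ was bought.

Represent the choices by independent Poisson processes, with rate $v_i$ for item $i$ and rate $1$ for no purchase. Then $Y_i$ indicates an arrival of $i$ before the $K$th no-purchase arrival, whatever the assortment. Epochs again form a top-$K$ semi-bandit, now with $\theta_i=1-(1+v_i)^{-K}$ and dependent coordinates.

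## 5 Theory

**Assumption 1.** $\mathcal A$ is the set of bases of a known matroid of rank $K$.

**Assumption 2.** The vectors $(Y_{i,t})_{i\in[N]}$ are i.i.d. over rounds, with mean $\theta\in[0,1]^N$. Each $Y_{i,t}-\theta_i$ is $1$-sub-Gaussian. Dependence across items is arbitrary.

Neither assumption relates $\theta$ to the features.

**Theorem 1 (Oracle inequality).** *Under Assumptions 1–2, run MetaScout with any $Q$ and $d\ge1$. Fix any $A\in\mathcal A$ and any distribution $\rho$ on $\Gamma$; both may depend on $\theta$. With probability at least $1-1/(NT)$, and also in expectation,*

$$
\sum_{t=1}^T[\theta(A)-\theta(A_t)]\le CL^4\bigg[\underbrace{\sqrt{NdT}\Big(1+\frac{\mathrm{KL}(\rho\|Q)}d\Big)}_{\text{cost of finding a ranking}}+\underbrace{\sqrt{T\,\Phi(A,\rho)}}_{\text{cost of using it}}\bigg].
$$

**Corollary 1 (Finite classes).** *Under Assumptions 1–2, let $Q$ be uniform on a finite $\Gamma$, and let $d=\min\{K,1+\log|\Gamma|\}$. For every $\theta$,*

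$$
\mathbb E R(T,\theta)=\tilde O\big(\sqrt{KT\,N_{\rm eff}}\big),\qquad N_{\rm eff}=\bar M+\frac{Nd}{K}\le 2N .
$$

For example, take $K=\sqrt N$, $d=\tilde O(1)$ and $\bar M=\tilde O(K)$. The regret is then $\tilde O(N^{1/2}\sqrt T)$, against $N^{3/4}\sqrt T$ without features. Misplacing $s$ optimal items arbitrarily adds at most $sN/K$ to $N_{\rm eff}$.

**Corollary 2 (Hierarchical models).** *Let $(\gamma,\theta)$ have any known joint law with $\gamma\sim Q$, and suppose Assumptions 1–2 hold given $(\gamma,\theta)$. With $d=1+I(\gamma;A^*)$, where $I$ is mutual information, MetaScout satisfies*

$$
BR(T)=\tilde O\Big(\sqrt{NT\,(1+I(\gamma;A^*))}+\sqrt{T\,\mathbb E\Phi(A^*,\gamma)}\Big).
$$

This has the two-part form of Theorem 1 of Wan et al. (2022), but needs no information-ratio hypothesis.

**Corollary 3 (Cascading and MNL bandits).** *In the models of Sections 4.2 and 4.3, suppose $T\ge K\ge4$ and $v_i\le2/K$ for all $i$. MetaScout, run on epochs with the inputs of Corollary 1, has expected regret $\tilde O(\sqrt{TN_{\rm eff}})$ over $T$ users.*

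The feature-agnostic rate in these models is $\tilde\Theta(\sqrt{NT})$ (Vial et al., 2022; Chen and Wang, 2018; Agrawal et al., 2019).

Both terms of $N_{\rm eff}$ are necessary.

**Theorem 2 (Minimax lower bound).** *Consider top-$K$ selection. Suppose $p$ divides $K$, $K$ divides $M$ and $N$, $16K\le M\le N$, and $T\ge N/K$. There are features in $\mathbb R^{2p}$ such that, for the class of linear scores, every algorithm has*

$$
\mathbb E R(T,\theta)\ge\tfrac1{64}\sqrt{KT\,(M+Np/K)}
$$

*on some instance with independent Bernoulli rewards and $\bar M\le M$.*

Posterior sampling does not attain Corollary 2.

**Theorem 3 (Suboptimality of MTSS).** *Consider top-$K$ selection. Let $r=\lceil\log_2(16NT)\rceil$, and suppose $N\ge80r^2K$ and $T\ge N/K$. There is a hierarchical model with conditionally independent item means and independent Bernoulli rewards on which MTSS, given the true model and exact posteriors, has*

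$$
BR(T)\ge c\,r^{-3}\sqrt{NKT},
$$

*while MetaScout has $BR(T)=\tilde O(K\sqrt T+\sqrt{NT})$.*

For $K=\sqrt N$ and $T$ polynomial in $N$, the ratio is at least $N^{1/4}$ up to logarithms. In this model, $\gamma$ can be learned from accurate measurements of a few items, but not from rough measurements of all of them. MTSS spreads its observations evenly and collects the second kind.

Finally, Assumption 1 cannot simply be removed.

**Theorem 4 (General action sets).** *Suppose $K\ge128\log N$, $N\ge20K$ and $T\ge N/K$. There are a family $\mathcal A$ of $K$-sets and a class with $|\Gamma|\le N$ such that $\bar M\le2K$ for every $\theta$. Yet every algorithm has expected regret at least $c\sqrt{NKT}$ on some instance with independent Bernoulli rewards.*

## 6 Related Work

**Structured bandits.** Matroid bandits were introduced by Kveton et al. (2014). Contextual semi-bandit methods handle arbitrary policy classes (Kale et al., 2010; Krishnamurthy et al., 2016) or realizable reward classes (Qin and Zhang, 2026). Treating each ranking as a policy gives regret $\tilde O(\sqrt{NKT\log|\Gamma|})$ against the best policy in the class. That does not improve on the feature-agnostic rate, and the best policy need not be optimal.

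**Meta bandits.** The Bayesian analyses of Basu et al. (2021), Hong et al. (2022), Zhu and Kveton (2022) and Aouali et al. (2023) assume a correct hierarchy. The closest distribution-free results concern a sequence of multi-armed tasks. Azizi et al. (2022) learn a small set of optimal arms by exploring some tasks fully, an idea related to our scouts. Khodak et al. (2023) adapt to the entropy of the optimal arms across tasks. In our problem there is one task, the items compete for slots, and the shared structure is an arbitrary class of rankings.

**Misspecification and adaptation.** Ghosh et al. (2017) test a linear model and fall back on a feature-agnostic method, assuming that deviations are large and not sparse. Lattimore (2015) shows that, for $K=1$, improving on $\sqrt{NT}$ for favored arms worsens the guarantee for others. Our bound never goes below $\sqrt{NT}$, and it shows that adaptation between $\sqrt{NdT}$ and $\sqrt{NKT}$ costs only logarithms.

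**Techniques.** We use exponential weights (Littlestone and Warmuth, 1994). The sequential pricing in Lemma 2 is the Jordan–Hölder pairing of two chains of flats (Czédli and Schmidt, 2011). The lower bounds use change of measure (Auer et al., 2002), moment matching (Lepski et al., 1999) and soft covering by a random code (Wyner, 1975).

## 7 Discussion

On matroids, features can reduce the effective catalog from $N$ to $\bar M+Nd/K$ without any correct model. The gain requires slates that are large relative to the class complexity. With a correct linear model and very small residual variance, model-based bounds can be smaller than ours.

Three questions remain. First, sampling from $Q_s$ by enumeration takes time linear in $|\Gamma|$, and we do not have an oracle-efficient version. Second, the constants and the factor $L^4$ are large, and we have not evaluated the algorithm empirically. Third, we do not cover edge-weighted matchings, unrestricted cascading bandits, or MNL bandits with general revenues.

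## References

- Agrawal, Avadhanula, Goyal, Zeevi (2019). MNL-bandit: a dynamic learning approach to assortment selection. *Operations Research*.
- Aouali, Kveton, Katariya (2023). Mixed-effect Thompson sampling. *AISTATS*.
- Auer, Cesa-Bianchi, Freund, Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Azizi, Duong, Abbasi-Yadkori, György, Vernade, Ghavamzadeh (2022). Non-stationary bandits and meta-learning with a small set of optimal arms. arXiv:2202.13001.
- Basu, Kveton, Zaheer, Szepesvári (2021). No regrets for learning the prior in bandits. *NeurIPS*.
- Chen, Wang (2018). A note on a tight lower bound for capacitated MNL-bandit assortment selection models. *Oper. Res. Lett.*
- Czédli, Schmidt (2011). The Jordan–Hölder theorem with uniqueness for groups and semimodular lattices. *Algebra Universalis*.
- Ghosh, Ray Chowdhury, Gopalan (2017). Misspecified linear bandits. *AAAI*.
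- Hong, Kveton, Zaheer, Ghavamzadeh (2022). Hierarchical Bayesian bandits. *AISTATS*.
- Kale, Reyzin, Schapire (2010). Non-stochastic bandit slate problems. *NeurIPS*.
- Khodak, Osadchiy, Harris, Balcan, Levy, Meir, Wu (2023). Meta-learning adversarial bandit algorithms. *NeurIPS*.
- Krishnamurthy, Agarwal, Dudík (2016). Contextual semibandits via supervised learning oracles. *NeurIPS*.
- Kveton, Wen, Ashkan, Eydgahi, Eriksson (2014). Matroid bandits: fast combinatorial optimization with learning. *UAI*.
- Kveton, Wen, Ashkan, Szepesvári (2015). Tight regret bounds for stochastic combinatorial semi-bandits. *AISTATS*.
- Lattimore (2015). The Pareto regret frontier for bandits. *NeurIPS*.
- Lattimore, Szepesvári, Weisz (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.
- Lepski, Nemirovski, Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields*.
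- Littlestone, Warmuth (1994). The weighted majority algorithm. *Inform. Comput.*
- Qin, Zhang (2026). Optimal and efficient contextual combinatorial semi-bandits with general function approximation. arXiv:2607.13686.
- Vial, Sanghavi, Shakkottai, Srikant (2022). Minimax regret for cascading bandits. *NeurIPS*.
- Wan, Ge, Song (2022). Towards scalable and robust structured bandits: a meta-learning framework. arXiv:2202.13227.
- Wen, Kveton, Ashkan (2015). Efficient learning in large-scale combinatorial semi-bandits. *ICML*.
- Wyner (1975). The common information of two dependent random variables. *IEEE Trans. Inf. Theory*.
- Zhu, Kveton (2022). Robust contextual linear bandits. arXiv:2210.14483.

## A Preliminary and Definitions

**Prices.** Write $\operatorname{rk}(X\mid P)=\operatorname{rk}(X\cup P)-\operatorname{rk}(P)$. By submodularity, this is nonincreasing in $P$. For independent $P$, the greedy algorithm shows that the largest $w$-weight of a set completing $P$ to a base is

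$$
V_P(w)=\int_0^1\operatorname{rk}(F_\lambda\mid P)\,d\lambda .
$$

Hence $V_P(w)-V_{P\cup\{i\}}(w)=c_i(w,P)$ when $i\notin\operatorname{span}P$. Telescoping over an independent set $S=\{a_1,\dots,a_q\}$ gives

$$
V(w)-V_S(w)=\sum_{k=1}^q c_{a_k}(w,\{a_1,\dots,a_{k-1}\}).\tag{1}
$$

Prices are nondecreasing in both $w$ and $P$.

**Deficit.** Fix the comparator $A$. Define $D(w)=\theta(A)-V(w)$ and

$$
\kappa_\delta(w)=\min\big\{|P|:\ \theta_i\le c_i(w,P)+\delta\text{ for all }i\in A\big\}.
$$

Both are nonincreasing in $w$. Adding all violating items to any set $P$ makes it feasible in this minimum. Therefore

$$
\big|\{i\in A:\theta_i>c_i(w,P)+\delta\}\big|\ge\kappa_\delta(w)-|P|.\tag{2}
$$

**Concentration.** Let $\mathcal E$ be the event that, for every $i$, every $n$ and every interval of $n$ rounds in $[T]$, the average of $Y_{i,t}$ is within $\sqrt{L/n}$ of $\theta_i$. A union bound gives $\mathbb P(\mathcal E^c)\le2NT^2e^{-L/2}\le1/(2NT)$.

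Let $\xi_1,\dots,\xi_n\in[0,1]$ be adapted, and let $\mathbb E_s$ denote expectation given the past before step $s$. Each of the inequalities

$$
\sum_s\mathbb E_s\xi_s\le2\sum_s\xi_s+2L,\qquad \sum_s\xi_s\le2\sum_s\mathbb E_s\xi_s+L\tag{3}
$$

holds with probability at least $1-e^{-L}$. This follows from Markov's inequality and the bounds $\mathbb E_se^{-\xi_s}\le e^{-\mathbb E_s\xi_s/2}$ and $\mathbb E_se^{\xi_s}\le e^{2\mathbb E_s\xi_s}$.

## B Main Proof

### B.1 Proof for Theorem 1

**Roadmap:** *Lemma 1 bounds the cost and gain of a trial. Lemma 2 shows that a large deficit forces a large $\kappa_\delta$ at some precision. Lemma 3 turns a large $\kappa_\delta$ into progress. We then show that the reinvestment rule halves the deficit in each phase, unless the deficit is already small.* The lemmas are proved in Appendix C.

Abbreviate $\Phi=\Phi(A,\rho)$ and $\mathrm{KL}=\mathrm{KL}(\rho\|Q)$, which we may assume finite.

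**Lemma 1 (Trials).** *On $\mathcal E$, a trial of $q$ entries that starts from $w\le\theta$ has the following properties.*

*(a) The certificate of entry $k$ is at most $\theta_{i_k}$. If $\theta_{i_k}>c_k$, it is at least $\theta_{i_k}-2\epsilon$.*

*(b) Recording the certificates raises $V$ by at least $\epsilon\,|\{k:\theta_{i_k}>c_k+3\epsilon\}|$.*

*(c) Over any initial segment of the trial, $\sum_t[V(w)-\theta(A_t)]\le5qL/\epsilon$.*

By (a), on $\mathcal E$ we have $w\le\theta$ throughout the run.

**Lemma 2 (Multiscale exchange).** *For every $w\in[0,1]^N$ and $\ell\ge1$,*

$$
D(w)\le10K2^{-\ell}+10\sum_{\epsilon\in\{2^{-1},\dots,2^{-\ell}\}}\epsilon\,\kappa_{5\epsilon}(w).
$$

**Lemma 3 (Searches).** *Condition on a reward table in $\mathcal E$. Consider a search completed by round $T$, which ends at $w^+$ and raises $V$ by $\Pi'$. With probability at least $1-3e^{-L}$, for all $\beta\in(0,b]$,*

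$$
\epsilon\,\kappa_{5\epsilon}(w^+)\le2\beta+\frac{\epsilon\Phi}{M}\mathbb 1\{M<N\}+\frac{N(3\mathrm{KL}+17L)}{\beta m}+\frac{12M\Pi'}{\beta m\epsilon}.
$$

*Proof of Theorem 1.* There are at most $T$ searches. So $\mathcal E$ and all the events of Lemma 3 hold together with probability at least $1-1/(NT)$. We work on this event. Its complement adds at most $K/N\le1$ to the expectation.

Set

$$
U=\sqrt\Phi+L\sqrt{Nd}+\sqrt{N/d}\;\mathrm{KL}.
$$

Since $\Phi\ge K^2/2$, we have $K\le\sqrt2\,U$. Every phase reached satisfies $4^{\ell-1}\le T$, so $\ell\le L$. Hence a sweep contains at most $L^2$ searches.

*Step 1: one sweep.* Call a completed sweep *growing* if $\Pi>2b$, where $b$ is the value used during the sweep. For a non-growing sweep, take $\beta=\max\{b_0,\Pi/2\}$. Then $\beta\le b$ and $\Pi'\le\Pi\le2\beta$.

For each $\epsilon$, choose the smallest available $M\ge\min\{N,\epsilon\sqrt{m\Phi}\}$. Since $\epsilon\sqrt{m\Phi}\ge1$, we have $M\le2\epsilon\sqrt{m\Phi}$. By Lemma 3 and monotonicity, the vector $w$ at the end of the sweep satisfies

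$$
\epsilon\,\kappa_{5\epsilon}(w)\le\Pi+2b_0+\sqrt{\frac\Phi m}+\frac{N(3\mathrm{KL}+17L)}{b_0m}+48\sqrt{\frac\Phi m}\le\Pi+49U2^{-\ell}.
$$

Lemma 2 now gives, at the end of every non-growing sweep,

$$
D(w)\le10L\,\Pi+500LU2^{-\ell}.\tag{4}
$$

*Step 2: one phase.* Let $D_\ell$ be the deficit after a completed phase $\ell$, with $D_0=\theta(A)\le K$. Suppose $D_\ell>1000LU2^{-\ell}$. The deficit never increases, so by (4) each non-growing sweep of the phase has $\Pi\ge D_\ell/(20L)$.

Once a sweep makes this much progress, so does the next. Indeed, the next is either non-growing, or has $\Pi>2b\ge D_\ell/(20L)$.

If the first $k$ sweeps are growing, the $k$th has $\Pi>2^kb_0$. Since $\Pi\le K$ and $b_0\ge2^{-\ell}$, this forces $k\le\log_2K+\ell\le2L$. Thus at least $20L$ sweeps each make progress at least $D_\ell/(20L)$, and so $D_\ell\le D_{\ell-1}/2$.

In all cases, therefore, $D_\ell\le\max\{D_{\ell-1}/2,\,1000LU2^{-\ell}\}$. By induction,

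$$
D_\ell\le1000LU2^{-\ell}.\tag{5}
$$

*Step 3: regret.* Since $bm\epsilon\ge\sqrt{Nd}\ge1$, a search has $n\le2bm\epsilon$. By Lemma 1(c), its $2n$ entries cost at most $20bmL$ relative to the certified value. All the searches of a sweep thus cost at most $20L^3mb$.

Consider a sweep in phase $\ell$. Let $\Pi^-$ be the progress of the preceding sweep of that phase, or $0$ if there is none. During the sweep, $b=b_0+\Pi^-$ and $D(w)\le D_{\ell-1}-\Pi^-$. The searches begin only after $20L^3m$ rounds. Hence the regret against $A$ in the first $\tau$ rounds of the sweep is at most

$$
\tau(D_{\ell-1}-\Pi^-)+20L^3mb\,\mathbb 1\{\tau>20L^3m\}\le\tau(D_{\ell-1}+b_0)\le2001\,\tau LU2^{-\ell}.
$$

A search lasts $2mL$ rounds, so a sweep lasts at most $22L^3m$ rounds. A round $t$ in phase $\ell$ therefore has $t\le646L^44^\ell$, which gives $2^{-\ell}\le26L^2/\sqrt t$. Summing over $t\le T$ bounds the regret by $CL^3U\sqrt T$. ∎

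### B.2 Proofs for the corollaries

*Corollary 1.* Take $A=A^*$. If $d=1+\log|\Gamma|$, let $\rho$ be a point mass at the best ranking, so that $\mathrm{KL}\le d$. Otherwise $d=K$ and $N_{\rm eff}\ge N$. In that case take $\rho=Q$ and use $\Phi\le KN$. ∎

*Corollary 2.* Apply Theorem 1 given $(\gamma,\theta)$, with $A=A^*$ and $\rho$ the conditional law of $\gamma$ given $A^*$. Then $\mathbb E\,\mathrm{KL}=I(\gamma;A^*)$ and $\mathbb E\Phi(A^*,\rho)=\mathbb E\Phi(A^*,\gamma)$. Jensen's inequality finishes the proof. ∎

*Corollary 3.* In both models an epoch has length at least $K$ and expected length at most $16K$. The map $v_i\mapsto\theta_i$ has derivative at least $K/16$ on $[0,2/K]$. The expected reward is symmetric and increasing in the displayed parameters, with partial derivatives at most one.

Pair the items of $A^*\setminus A$ with those of $A\setminus A^*$. The regret per user is then at most

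$$
v(A^*)-v(A)\le\tfrac{16}K[\theta(A^*)-\theta(A)].
$$

So the expected regret of an epoch is at most $256$ times its semi-bandit regret. The first $\lceil T/K\rceil$ epochs cover all $T$ users. Apply Corollary 1 with this horizon. ∎

### B.3 Proof for Theorem 2

Let $q$ divide $K$, let $k=K/q$, and let $16\le n\le N/K$. Arrange the first $nK$ items into $q$ blocks, each containing $n$ groups of $k$ items. Independently in each block, plant one uniformly random group. Planted items have mean $\frac12+\Delta$ and all others have mean $\frac12$, where $\Delta^2=n/(128kT)\le1/128$. The regret is $\Delta(KT-Z)$, where $Z$ counts pulls of planted items.

Fix one block and the planted groups in the other blocks. Stop just before the first round whose action would take the pulls in this block above $4kT$, or after round $T$ if there is none. Let $Z_g\le kT$ count the pulls of its group $g$ before stopping.

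Let $\mathbb P_g$ be the law of the stopped history when $g$ is planted, and $\mathbb P_0$ the law when this block has no planted group. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_g)\le4\Delta^2\mathbb E_0Z_g$. Since $\sum_gZ_g\le4kT$, the Pinsker and Jensen inequalities give

$$
\frac1n\sum_g\mathbb E_gZ_g\le\frac{4kT}n+kT\sqrt{\frac{8\Delta^2kT}n}\le\frac{kT}2 .
$$

In any run, at most $q/4$ blocks receive more than $4kT$ pulls, and they contribute at most $KT/4$ to $Z$. Thus $\mathbb EZ\le3KT/4$, and the expected regret is at least

$$
\frac{\Delta KT}4=\frac{\sqrt{nqKT}}{4\sqrt{128}}.\tag{6}
$$

First take $(q,n)=(p,N/K)$. Give the items in group $g$ of block $j$ the feature $(\cos\frac{2\pi g}n,\sin\frac{2\pi g}n)$ in coordinates $2j-1,2j$, and zero elsewhere. The sum of the $p$ planted feature vectors scores planted items at $1$ and all others below $1$. So $\bar M\le K$, and the numerator of (6) is $\sqrt{NpT}$.

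Keeping these features, next take $(q,n)=(K,M/K)$. The optimal items are among the first $M$, so $\gamma=0$ shows that $\bar M\le M$. The numerator of (6) is now $\sqrt{MKT}$.

The larger of the two bounds is at least $\frac1{64}\sqrt{(MK+Np)T}$. ∎

### B.4 Proof for Theorem 3

This proof and the next use the following lemma.

**Lemma 4 (Planted cluster).** *Let $T\ge W\ge10$ and $n_0=\lceil4T/W\rceil$. Each of $W$ clusters has a sequence of reward vectors, and the $n$th visit to a cluster reveals part of its $n$th vector. One uniformly random cluster is planted. Given this choice, the sequences are independent, with law $\mu_1$ for the planted cluster and $\mu_0$ for the others.*

*Suppose the laws of the first $n_0$ vectors under $\mu_0$ and $\mu_1$ are within total variation $1/8$. Then, with probability at least $5/8$, any policy that visits one cluster per round spends at least $T/2$ rounds outside the planted cluster.*

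*The model.* Form $W=\lfloor N/(8r^2K)\rfloor\ge10$ clusters of $8r^2K$ items each. An item's feature is its cluster label, with label $0$ for leftover items. Let $\gamma$ be uniform on $[W]$, and set $\Delta=1/(4\sqrt{n_0})$. With $J_i$ independent and uniform on $\{0,\dots,r-1\}$, let $\theta_i=\frac12+\Delta\zeta_i$, where

$$
\zeta_i=\begin{cases}\cos(2\pi J_i/r),& x_i=\gamma,\\ \cos\big((2J_i+1)\pi/r\big),& x_i\ne\gamma.\end{cases}
$$

Outside cluster $\gamma$ we have $\zeta_i\le\cos(\pi/r)\le1-2/r^2$. Inside it, the number of items with $\zeta_i=1$ is binomial with mean $8rK$. Call $(\gamma,\theta)$ *typical* if this number is at least $K$. By a Chernoff bound, typicality fails with probability at most $e^{-rK}\le1/(16NT)$. For a typical pair, every optimal action lies in cluster $\gamma$.

Let $\pi_\gamma$ list cluster $\gamma$ first. Then $\mathbb E\Phi(A^*,\gamma)\le9r^2K^2$ and $I(\gamma;A^*)\le\log N$. Corollary 2 gives the bound for MetaScout.

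*Indistinguishability.* Averaging over $r$ equally spaced angles removes all nonzero frequencies below $r$. So the two laws of $\zeta_i$ have equal moments of every order below $r$.

Code the first $n_0$ rewards of an item as $y\in\{\pm1\}^{n_0}$. Their density relative to the uniform law is

$$
\sum_{S\subseteq[n_0]}(2\Delta)^{|S|}\,\mathbb E[\zeta_i^{|S|}]\prod_{s\in S}y_s .
$$

By Parseval's identity, the squared $L^2$ distance between the two densities is at most

$$
4\sum_{k\ge r}\binom{n_0}k(4\Delta^2)^k\le4\sum_{k\ge r}\frac{4^{-k}}{k!}\le4^{1-r}.
$$

The total variation is therefore at most $2^{-r}$ for one item, and at most $N2^{-r}\le1/8$ for a cluster.

*Regret of MTSS.* In each round, the posterior sample $(\tilde\gamma,\tilde\theta)$ has the prior as its marginal law. So with probability at least $15/16$, every action of MTSS lies inside the cluster sampled in that round.

Modify MTSS to play an arbitrary slate in the sampled cluster whenever this fails, and apply Lemma 4 to the modified policy. With probability at least $\frac58-\frac1{16}-\frac1{16}=\frac12$, the true pair is typical and MTSS spends at least $T/2$ rounds outside cluster $\gamma$. Each such round costs at least $2K\Delta/r^2$.

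Since $n_0\le5T/W$ and $W\ge N/(16r^2K)$, we obtain

$$
BR(T)\ge\frac{KT\Delta}{2r^2}\ge c\,r^{-3}\sqrt{NKT}.\qquad\blacksquare
$$

### B.5 Proof for Theorem 4

*The model.* Form $W=\lfloor N/(2K)\rfloor\ge10$ clusters, each with items $(k,s)\in[K]\times\{\pm1\}$. Let $\mathcal C$ be a list of $J=\lceil e^{K/32}\rceil$ vectors in $\{\pm1\}^K$, chosen below. An action selects a cluster and some $a\in\mathcal C$, and plays the items $(k,a_k)$ of that cluster.

For each cluster, $\Gamma$ contains a ranking that lists it first. Every action lies in one cluster, so $\bar M\le2K$ for all $\theta$.

Each cluster has an independent sign vector $\sigma$, and item $(k,s)$ has mean $\frac12+\Delta s\sigma_k$. Here $\Delta=1/(256\sqrt{n_0})$, with $n_0$ as in Lemma 4. The action $a$ then earns $K/2+\Delta\langle a,\sigma\rangle$. In the planted cluster $\sigma$ is uniform on $\mathcal C$. Elsewhere it is uniform on $\{\pm1\}^K$.

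*Choice of $\mathcal C$.* Let $\nu_\pm$ be the law of the first $n_0$ rewards of both items in a pair, given $\sigma_k=\pm1$. Then $\mathrm{KL}(\nu_+\|\nu_-)\le32n_0\Delta^2$. By Pinsker's inequality,

$$
\chi^2\Big(\nu_\pm\,\Big\|\,\frac{\nu_++\nu_-}2\Big)=\sum_y\frac{(\nu_+(y)-\nu_-(y))^2}{2(\nu_+(y)+\nu_-(y))}\le\mathrm{TV}(\nu_+,\nu_-)\le\frac1{64}.
$$

Restrict $\mu_0,\mu_1$ to the first $n_0$ vectors, and draw the members of $\mathcal C$ independently and uniformly. Then $d\mu_1/d\mu_0$ is an average of $J$ independent functions, each with pointwise mean one. Hence

$$
\mathbb E_{\mathcal C}\,\chi^2(\mu_1\|\mu_0)\le(1+1/64)^K/J\le e^{-K/64}.
$$

Fix a list that attains this bound. Its total variation is at most $\frac12e^{-K/128}\le1/8$.

*Regret.* By Hoeffding's inequality, the probability that $\langle a,\sigma\rangle>K/2$ for some $a\in\mathcal C$ in some unplanted cluster is at most $WJe^{-K/8}\le1/8$. Combine this with Lemma 4. With probability at least $1/2$, any policy loses at least $K\Delta/2$ in each of at least $T/2$ rounds. Its expected regret is at least $KT\Delta/8\ge c\sqrt{NKT}$. ∎

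## C Proof of Lemmas

### C.1 Proof for Lemma 1

(a) An active entry has been observed in every round of the trial so far. On $\mathcal E$, its final average is within $\epsilon$ of its mean, which gives the upper bound. If $\theta_{i_k}>c_k$, then $c_k<1$, so the entry starts active. On $\mathcal E$ it is never deactivated, which gives the lower bound.

(b) Any set $S$ of initially active entries is independent. By (1) and monotonicity of prices,

$$
V_S(w)\ge V(w)-\sum_{k\in S}c_k.\tag{7}
$$

Take $S=\{k:\theta_{i_k}>c_k+3\epsilon\}$. By (a), each of its certificates is at least $c_k+\epsilon$. The best completion of $S$ therefore has new weight at least $V(w)+\epsilon|S|$.

(c) If $S$ is the active set in round $t$, then (7) and $w\le\theta$ give

$$
V(w)-\theta(A_t)\le\sum_{k\in S}(c_k-\theta_{i_k}).
$$

Each term is at most $1$. An entry that remains active after $n\ge1$ rounds has $c_k-\theta_{i_k}\le2\sqrt{L/n}$. Its total contribution is at most

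$$
1+\sum_{1\le n<L/\epsilon^2}2\sqrt{L/n}\le5L/\epsilon .\qquad\blacksquare
$$

### C.2 Proof for Lemma 2

Order $A=\{a_1,\dots,a_K\}$ by nonincreasing $\theta$. Let $X_k=\{a_1,\dots,a_k\}$ and $\bar c_k=c_{a_k}(w,X_{k-1})$. Since $V_A(w)=0$, equation (1) gives

$$
D(w)=\sum_k(\theta_{a_k}-\bar c_k).
$$

We claim that for every $\delta>0$,

$$
|\{k:\theta_{a_k}-\bar c_k>2\delta\}|\le\kappa_\delta(w).\tag{8}
$$

Let $P$ attain $\kappa_\delta(w)$. Choose a translate $\Lambda$ of $\delta\mathbb Z$ that avoids $0$, $1$ and every $\bar c_k$. For $\lambda\in\Lambda$, the item $a_k$ lies outside $\operatorname{span}(F_\lambda\cup X_{k-1})$ exactly when $\bar c_k<\lambda$. Thus every prefix $X$ of $A$ satisfies

$$
\operatorname{rk}(X\mid F_\lambda)=|\{a_k\in X:\bar c_k<\lambda\}|.
$$

Fix $\lambda\in\Lambda$. Put $F=F_\lambda$, $F'=F_{\lambda-\delta}\supseteq F$, and $X=\{i\in A:\theta_i>\lambda+\delta\}$, which is a prefix. Each $i\in X$ has $c_i(w,P)\ge\theta_i-\delta>\lambda$, so $X\subseteq\operatorname{span}(F\cup P)$. Therefore

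$$
\begin{aligned}
|\{a_k\in X:\lambda-\delta<\bar c_k<\lambda\}|
&=\operatorname{rk}(X\mid F)-\operatorname{rk}(X\mid F')\\
&=\operatorname{rk}(F'\mid F)-\operatorname{rk}(F'\mid F\cup X)\\
&\le\operatorname{rk}(F'\mid F)-\operatorname{rk}(F'\mid F\cup P)\\
&=\operatorname{rk}(P\mid F_\lambda)-\operatorname{rk}(P\mid F_{\lambda-\delta}).
\end{aligned}
$$

The inequality uses $\operatorname{rk}(F'\mid F\cup X)\ge\operatorname{rk}(F'\mid F\cup X\cup P)=\operatorname{rk}(F'\mid F\cup P)$.

Summed over $\Lambda$, the right side telescopes to $\operatorname{rk}(P)\le|P|$. Every index counted in (8) appears on the left at the grid point in $(\bar c_k,\bar c_k+\delta)$. This proves (8).

Every real $g\le1$ satisfies

$$
g\le10\cdot2^{-\ell}+\sum_{j=1}^\ell10\cdot2^{-j}\,\mathbb 1\{g>10\cdot2^{-j}\}.
$$

Apply this to $g=\theta_{a_k}-\bar c_k$, sum over $k$, and use (8) with $\delta=5\cdot2^{-j}$. ∎

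### C.3 Proof for Lemma 3

*Filtration.* Condition also on all random choices made before the search. Let $\mathcal F_s$ be generated by $(j_{s'},\tilde\gamma_{s'},i_{s'})_{s'<s}$, and write $\mathbb E_s=\mathbb E[\cdot\mid\mathcal F_s]$ and $h_\gamma=h^M_\gamma$.

Every trial occupies a deterministic interval of rounds. Given the reward table, an entry's certificate depends only on the starting vector $w$, its own item, and the earlier entries of its list. Three facts follow.

- The vector $w^s$, the set $P_s$ and the distribution $Q_s$ in force at step $s$ are $\mathcal F_s$-measurable.
- Given $\mathcal F_s$, the scout $j_s$ is uniform on $[N]$.
- There is an $\mathcal F_s$-measurable set $G_s$ with $z_s=\mathbb 1\{j_s\in G_s\}$.

Let $P'_s$ be the set of earlier scouts in the group of $s$. As scout $s$, an item $j$ would be priced at $c_j(w^1,P'_s)\le c_j(w^s,P_s\cup P'_s)$. So Lemma 1(a) gives

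$$
\{j:\theta_j>c_j(w^s,P_s\cup P'_s)+5\epsilon\}\subseteq G_s\subseteq\{j:\theta_j>c_j(w^s,P_s)+3\epsilon\}.\tag{9}
$$

We bound $H=\sum_s\mathbb E_{\gamma\sim\rho}|G_s\cap h_\gamma|$ from both sides.

*Upper bound.* Define

$$
X_s=z_s\,\rho\{\gamma:j_s\in h_\gamma\},\qquad Z_s=z_s\,Q_s\{\gamma:j_s\in h_\gamma\},\qquad S_s=\mathbb 1\{i_s\in G_s\}.
$$

Then $\sum_s\mathbb E_sX_s=H/N$ and $\mathbb E_sZ_s=(M/N)\,\mathbb E_sS_s$. The second inclusion of (9) and Lemma 1(b) give $\sum_sS_s\le\Pi'/\epsilon$.

The normalizing constant in the update of $Q_s$ is $1+Z_s$. By the variational formula for relative entropy,

$$
(\log2)\sum_sX_s-\mathrm{KL}\le\log\mathbb E_{\gamma\sim Q}\,2^{\sum_sz_s\mathbb 1\{j_s\in h_\gamma\}}=\sum_s\log(1+Z_s)\le\sum_sZ_s .
$$

Apply the first inequality of (3) to $X_s$ and $S_s$, and the second to $Z_s$. With probability at least $1-3e^{-L}$,

$$
\begin{aligned}
\frac HN&\le3\mathrm{KL}+3\sum_sZ_s+2L\\
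&\le3\mathrm{KL}+\frac{6M}N\sum_s\mathbb E_sS_s+5L\\
&\le3\mathrm{KL}+17L+\frac{12M\Pi'}{N\epsilon}.
\end{aligned}\tag{10}
$$

*Lower bound.* Fix $\beta\in(0,b]$. Call $s$ *early* if it has at most $\beta/\epsilon$ predecessors in its group. Since group sizes differ by at most one, the number of early indices is

$$
\min\{n,\ m\epsilon^2(\lfloor\beta/\epsilon\rfloor+1)\}\ge\beta m\epsilon .
$$

For an early $s$ we have $|P_s\cup P'_s|\le2\beta/\epsilon$. By (2), (9) and $w^s\le w^+$,

$$
|G_s\cap A|\ge\kappa_{5\epsilon}(w^+)-2\beta/\epsilon .
$$

Each item of $A\setminus h_\gamma$ has position above $M$, so $\mathbb E_\rho|A\setminus h_\gamma|\le(\Phi/M)\mathbb 1\{M<N\}$. All terms of $H$ are nonnegative. Hence

$$
H\ge\beta m\epsilon\Big(\kappa_{5\epsilon}(w^+)-\frac{2\beta}\epsilon-\frac\Phi M\mathbb 1\{M<N\}\Big).
$$

Combine this with (10) and divide by $\beta m$. ∎

### C.4 Proof for Lemma 4

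Let $B_j$ be the event that cluster $j$ is visited more than $n_0$ times. At most $T/n_0\le W/4$ of these events occur in any run. So when all clusters have law $\mu_0$, their average probability is at most $1/4$.

The event $B_j$ is determined by the first $n_0$ vectors of cluster $j$, the sequences of the other clusters, and the policy's randomness. Planting cluster $j$ therefore changes its probability by at most $1/8$.

Thus, with probability at least $5/8$, the planted cluster is visited at most $n_0\le5T/W\le T/2$ times. ∎
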